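\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\Var}{\operatorname{var}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\cube}{[0,1]^{n\times d}}
\newcommand{\PR}{\mathbb{C}_{\mathrm{PR}}}
\newcommand{\NR}{\mathbb{C}_{\mathrm{NR}}}
\newcommand{\prk}{\overline{\rho}}
\newcommand{\Mh}{\widehat{M}}
\newcommand{\Mt}{\widetilde{M}}
\newcommand{\Qt}{\widetilde{Q}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf Completing Matrices of Low Permutation Rank:\\
An Elementary Proof of the Oracle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
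\maketitle

\begin{abstract}
We revisit noisy matrix completion under the permutation-rank model of
Shah, Balakrishnan and Wainwright. Their main theorem consists of an
oracle inequality for regularized least squares and a minimax lower bound
that nearly matches it. We give a short, self-contained proof of both
parts. First, we show that every matrix of permutation rank one can be
randomly rounded into one small finite set, with no bias and with small
variance. Second, we obtain the oracle inequality by averaging a single
union bound over this rounding. The argument needs no chaining, no metric
entropy theorem, no localization and no concentration inequality for
suprema. With a different weight on the penalty, it also reduces the
factor $\log^{2.01}(nd)$ in the rate to $\log(1+\min\{n,d\})$. Finally,
we derive the lower bound from a two-point coupling.
\end{abstract}

\section{Introduction}

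Noisy matrix completion asks for an estimate of a matrix from corrupted
copies of some of its entries. We work in the setting of Shah,
Balakrishnan and Wainwright~\cite{SBW19}. There are $n\ge2$ users and
$d\ge2$ items, and an unknown matrix $M^*\in\cube$ records how likely
each user is to like each item. Each rating is revealed with probability
$p\in(0,1]$, and missing ratings are coded as $\frac12$. The data
therefore form a matrix $Y$ with independent entries
\begin{equation}\label{eq:model}
Y_{ij}=\begin{cases}
1 & \text{with probability } pM^*_{ij},\\
0 & \text{with probability } p(1-M^*_{ij}),\\
\frac12 & \text{with probability } 1-p.
\end{cases}
\end{equation}
Throughout, $m:=\min\{n,d\}$ and $N:=\max\{n,d\}$. Logarithms are
natural, $[n]:=\{1,\dots,n\}$, and $\ip{A}{B}:=\sum_{i,j}A_{ij}B_{ij}$.

\paragraph{Two notions of rank:}
Let $\NR(r)$ consist of the matrices in $\cube$ of non-negative rank at
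most $r$, that is, sums of $r$ products $uv^T$ of non-negative vectors.
Call a matrix \emph{bimonotone} if its entries are non-decreasing in each
index, and let $\PR(1)$ consist of the matrices in $\cube$ that become
bimonotone after the rows and columns are suitably permuted. The class
$\PR(\rho)$ consists of the matrices in $\cube$ that are sums of $\rho$
members of $\PR(1)$, each with its own permutations, with
$\PR(0)=\{0\}$. The \emph{permutation rank} $\prk(M)$ is the least $\rho$
with $M\in\PR(\rho)$. These classes are compact. Splitting a matrix into
its rows, or into its columns, shows that $\prk(M)\le m$ for every
$M\in\cube$.

\paragraph{The difficulty, and a way around it:}
To analyze least squares, one must control $\ip{W}{M}$ uniformly over
$M\in\PR(\rho)$, where $W$ is the noise matrix. Suppose that $n=d$ and
$\rho=p=1$, so that the target for the squared error is about $n$. If $M$
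is replaced by a net point at squared distance $n$, the Cauchy--Schwarz
inequality bounds the change in $\ip{W}{M}$ only by $n^{3/2}$. The known
proof avoids this loss by chaining through nets at many scales. We
instead replace $M$ by a \emph{random} net point whose mean is exactly
$M$. The average change in $\ip{W}{M}$ is then zero for every $W$, and
one scale is enough.

\paragraph{Outline and main contributions:}
Section~\ref{sec:results} states the theorem of~\cite{SBW19} and a
sharper upper bound from which its first part follows.
Section~\ref{sec:rounding} states the rounding property, which carries
all of the structure used in the upper bound. Section~\ref{sec:proofs}
contains the proofs, none of which invokes an outside result.
Section~\ref{sec:discussion} closes with an open question.

\section{Main results on estimation}\label{sec:results}

Define $Y'_{ij}:=\frac12+\frac1p(Y_{ij}-\frac12)$, so that $\E Y'=M^*$.
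For a weight $\lambda\ge0$, consider any minimizer
\begin{equation}\label{eq:estimator}
\Mh_\lambda\in\argmin_{M\in\cube}
\Big\{\fro{Y'-M}^2+\lambda\,\prk(M)\Big\}.
\end{equation}
The estimator $\Mh_{\mathrm{LS}}$ of~\cite{SBW19} is the one with weight
$\lambda_{\mathrm{LS}}:=N\log^{2.01}(d)/p$. The following is Theorem~1 of
that paper, as stated in its arXiv version. Here $c_0,c_1,c_2$ are
positive universal constants.

\begin{theorem}[Shah, Balakrishnan and Wainwright]\label{thm:main}
(a) Let $M^*\in\cube$ and $\rho\in[m]$. With probability at least
$1-e^{-c_0N\log(nd)}$,
\begin{equation}\label{eq:upper}
\frac{\fro{\Mh_{\mathrm{LS}}-M^*}^2}{nd}\le
c_1\min\Big\{1,\ \min_{M\in\PR(\rho)}\frac{\fro{M-M^*}^2}{nd}
+\frac{\rho\log^{2.01}(nd)}{mp}\Big\}.
\end{equation}
(b) Let $\rho\in[m]$ and $\epsilon\ge0$. For every estimator $\Mh$, some
$M^*\in\cube$ within Frobenius distance $\epsilon$ of $\NR(\rho)$
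satisfies
\begin{equation}\label{eq:lower}
\frac{\E\fro{\Mh-M^*}^2}{nd}\ge
c_2\min\Big\{1,\ \frac{\epsilon^2}{nd}+\frac{\rho}{mp}\Big\}.
\end{equation}
\end{theorem}

Our proof covers all $n,d\ge2$ and $p\in(0,1]$, with $c_0=1$ and
$c_2=1/128$. Part~(a) is a consequence of an inequality that holds for
every weight $\lambda$. Set
\begin{equation}\label{eq:H}
H:=8N\log(m+1)\qquad\text{and}\qquad\lambda_0:=18H/p.
\end{equation}

\begin{theorem}\label{thm:general}
Let $M^*,M_0\in\cube$, $\lambda\ge0$ and $t>0$. With probability at least
$1-2e^{-t}$,
\begin{equation}\label{eq:general}
\fro{\Mh_\lambda-M^*}^2\le 3\fro{M_0-M^*}^2+2\lambda\,\prk(M_0)
+2m(\lambda_0-\lambda)_+ +\frac{16t}{p}.
\end{equation}
\end{theorem}

\noindent The upper bounds are proved in Section~\ref{sec:upper}, and the
lower bound in Section~\ref{sec:lower}.

\paragraph{Consequence for the minimax risk:}
Take $\lambda=\lambda_0$ and $M_0=M^*$ in~\eqref{eq:general}, and
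integrate the tail bound. This gives
$\E\fro{\Mh_{\lambda_0}-M^*}^2\le2\lambda_0\prk(M^*)+32/p$. Since
$\NR(\rho)\subseteq\PR(\rho)$, Theorem~\ref{thm:main}(b) supplies a lower
bound. Hence, for a universal constant $c$ and every $\rho\in[m]$,
\begin{equation}\label{eq:minimax}
\frac1{128}\min\Big\{1,\frac{\rho}{mp}\Big\}\le
\inf_{\Mh}\sup_{M^*\in\PR(\rho)}\frac{\E\fro{\Mh-M^*}^2}{nd}
\le c\min\Big\{1,\frac{\rho\log(m+1)}{mp}\Big\}.
\end{equation}
The estimator $\Mh_{\lambda_0}$ attains the upper bound without knowing
$\rho$.

\paragraph{Relation to past work:}
The proof of part~(a) in~\cite{SBW19} extends an argument of Shah,
Balakrishnan, Guntuboyina and Wainwright~\cite{SBGW17}. It fixes the
permutations and localizes an empirical process at a critical radius.
The tail of the supremum is then controlled by the Klein--Rio
inequality~\cite{KR05}, and its mean by Dudley's integral, with an
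entropy bound that rests on work of Gao and Wellner~\cite{GW07}. The
proof of part~(b) there uses the Gilbert--Varshamov bound and Fano's
inequality. None of these tools is needed below. Permutation rank one
was studied further by Mao, Pananjady and Wainwright~\cite{MPW20} and by
Pananjady and Samworth~\cite{PS22}. The minimax upper bounds
in~\cite{SBGW17,PS22} carry a squared logarithm, and we are not aware of
an earlier bound with the single logarithm of~\eqref{eq:minimax}.

Several of our ingredients are known. Sampling from a convex combination
is Maurey's empirical method~\cite{Pis81}. Its use to pass from a
continuum of candidates to a countable set in penalized least squares
comes from Barron and coauthors~\cite{HCB08,KB16}. H\"utter and
Rigollet~\cite{HR16} showed by spectral analysis that the gradient
operator of the square grid has a pseudoinverse whose columns have
logarithmic squared norm, and applied this to total variation denoising
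of bimonotone matrices. We use an explicit non-negative inverse with the
same norm property, given by the flow of P\'olya's urn; see Levin and
Peres~\cite{LP10}. Comparing the columns of a monotone matrix through
their sums is a device of Chatterjee~\cite{Cha15}, and
inequality~\eqref{eq:mgf} is a form of Bennett's bound~\cite{Ben62}. The
lower bound follows Assouad's method~\cite{Ass83}, and keeps
from~\cite{SBW19} the idea of repeating each row about $1/p$ times. Our
contribution is Proposition~\ref{prop:round} and its use to prove the
oracle inequality.

\section{A rounding property of the permutation-rank model}
\label{sec:rounding}

Recall that $H=8N\log(m+1)$.

\begin{proposition}\label{prop:round}
There is a set $\cA\subset\mathbb{R}^{n\times d}$ with $|\cA|\le e^H$
such that each $Q\in\PR(1)$ admits an $\cA$-valued random matrix $\Qt$
with the following properties:
\begin{enumerate}
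\item[(i)] $\E\Qt=Q$;
\item[(ii)] $\E\fro{\Qt-Q}^2\le H$;
\item[(iii)] $\Qt$ is a finite sum of independent random matrices with
values in $\cube$.
\end{enumerate}
\end{proposition}

The construction, given in Section~\ref{sec:proofround}, reads each row
and each column of a bimonotone matrix as a distribution function. It
draws one cell from each of these $n+d$ distributions and places a fixed
kernel at every cell drawn. The result need not be monotone, and its
entries may exceed one. Property~(iii) ensures that they still have
light tails.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Theorems~\ref{thm:main}(a) and~\ref{thm:general}}
\label{sec:upper}

Let $W:=Y'-M^*$. We claim that with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:claim}
\ip{W}{M-M_0}\le\frac18\fro{M-M_0}^2+\frac{9H\prk(M)+4t}{p}
\qquad\text{for all }M\in\cube.
\end{equation}
We first deduce both theorems from this claim. Write $\Mh=\Mh_\lambda$
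and $k=\prk(\Mh)$. Comparing the objective~\eqref{eq:estimator} at $\Mh$
and at $M_0$, and then applying~\eqref{eq:claim}, gives
\begin{align*}
\fro{\Mh-M^*}^2
&\le\fro{M_0-M^*}^2+2\ip{W}{\Mh-M_0}+\lambda\big(\prk(M_0)-k\big)\\
&\le\fro{M_0-M^*}^2+\tfrac14\fro{\Mh-M_0}^2+\lambda\,\prk(M_0)
+k(\lambda_0-\lambda)+8t/p.
\end{align*}
Since $\fro{\Mh-M_0}^2\le2\fro{\Mh-M^*}^2+2\fro{M_0-M^*}^2$ and
$k\le m$, rearranging proves Theorem~\ref{thm:general}.

For Theorem~\ref{thm:main}(a), let $M_0$ be a point of $\PR(\rho)$
nearest to $M^*$, and take $\lambda=\lambda_{\mathrm{LS}}$ and
$t=2N\log(nd)$. Then $2e^{-t}\le e^{-N\log(nd)}$. Because $d\ge m$,
\[
m(\lambda_0-\lambda_{\mathrm{LS}})_+\le\frac Np\,
\sup_{x\ge2}\,x\big(144\log(x+1)-\log^{2.01}x\big)_+ .
\]
The supremum is a finite universal constant, since the positive part
vanishes for large $x$. Each of the last three terms
of~\eqref{eq:general} is therefore at most a universal constant times
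$\rho N\log^{2.01}(nd)/p$. Dividing by $nd=mN$, and noting that
$\fro{\Mh-M^*}^2\le nd$ always holds, we obtain~\eqref{eq:upper}.

\paragraph{Proof of the claim~\eqref{eq:claim}:}
Let $\phi(x):=e^x+e^{-x}-2$. Its power series shows that
$\phi(ax)\le a^2\phi(x)$ for $|a|\le1$. Also $e^y\le1+y+\phi(y)$, because
$e^{-y}\ge1-y$. Thus every centered random variable $\xi$ with
$|\xi|\le1$ satisfies
\begin{equation}\label{eq:mgf}
\E e^{x\xi}\le1+\Var(\xi)\phi(x)\le e^{\Var(\xi)\phi(x)}
\qquad\text{for all }x\in\mathbb{R}.
\end{equation}
We apply this once to the noise and once to the rounding.

\medskip\noindent\underline{A union bound}:
The variables $pW_{ij}=Y_{ij}-\E Y_{ij}$ are independent, centered and
bounded by one in absolute value. Their variances are at most
$\E(Y_{ij}-\frac12)^2=p/4$. For a fixed real matrix $A$, put
\[
\Phi(A):=\sum_{i,j}\phi\big(\tfrac14(A-M_0)_{ij}\big).
\]
Applying~\eqref{eq:mgf} to each entry, with $x=\frac14(A-M_0)_{ij}$,
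yields
\[
\E\exp\Big(\frac p4\big[\ip{W}{A-M_0}-\Phi(A)\big]\Big)\le1.
\]
By Markov's inequality, for each integer $k\ge0$ the bound
\begin{equation}\label{eq:finite}
\ip{W}{A-M_0}\le\Phi(A)+\frac4p(2kH+t)
\end{equation}
fails with probability at most $e^{-2kH-t}$. Let $\cA_k$ be the set of
sums of $k$ members of the set $\cA$ from Proposition~\ref{prop:round},
with repetitions allowed and $\cA_0=\{0\}$. Then $|\cA_k|\le e^{kH}$.
So~\eqref{eq:finite} holds for all $k\ge0$ and all $A\in\cA_k$, outside
an event of probability at most $\sum_{k\ge0}e^{-kH-t}\le2e^{-t}$. Fix a
realization of $W$ outside this event.

\medskip\noindent\underline{Averaging over the rounding}:
Let $M\in\cube$ and $k=\prk(M)$, and write $M=Q^1+\dots+Q^k$ with
$Q^\ell\in\PR(1)$. Round the summands independently by
Proposition~\ref{prop:round}, and set
$\Mt:=\Qt^1+\dots+\Qt^k\in\cA_k$. Let $\Et$ denote expectation over the
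rounding, and let $v_{ij}$ be the variance of $\Mt_{ij}$. Properties (i)
and (ii) give
\[
\Et\Mt=M\qquad\text{and}\qquad\sum_{i,j}v_{ij}\le kH.
\]
By (iii), the entry $\Mt_{ij}$ is a sum of independent $[0,1]$-valued
variables. Each has variance at most its mean, so
$v_{ij}\le M_{ij}\le1$. Applying~\eqref{eq:mgf} to the centered summands
gives
\[
\Et\, e^{\pm(\Mt_{ij}-M_{ij})/4}\le e^{\beta v_{ij}},
\qquad\text{where }\beta:=\phi(\tfrac14)<\tfrac1{12}.
\]
Put $\Delta:=M-M_0$. As $|\Delta_{ij}|\le1$, we have
$e^{\Delta_{ij}/4}+e^{-\Delta_{ij}/4}\le2+\beta\Delta_{ij}^2$, and hence
\[
\Et\,\phi\big(\tfrac14(\Mt-M_0)_{ij}\big)
\le(2+\beta\Delta_{ij}^2)\,e^{\beta v_{ij}}-2
\le2\big(e^{\beta(\Delta_{ij}^2/2+v_{ij})}-1\big)
\le\frac{\Delta_{ij}^2}{8}+\frac{v_{ij}}{4}.
\]
The last step uses $e^x-1\le\frac32x$ on $[0,\frac18]$. Summing over the
entries gives $\Et\Phi(\Mt)\le\frac18\fro{\Delta}^2+\frac14kH$.

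Every value of $\Mt$ satisfies~\eqref{eq:finite}, whose left side is
affine in $A$. Averaging that inequality over $A=\Mt$ therefore gives
\[
\ip{W}{M-M_0}\le\frac18\fro{\Delta}^2+\frac{kH}4+\frac{8kH+4t}{p}.
\]
Since $p\le1$, this implies~\eqref{eq:claim}.\qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}\label{sec:lower}

The statement is invariant under transposition, so assume $n\le d$. Both
terms of the bound come from the following lemma.

\begin{lemma}\label{lem:blocks}
Let $0\le h\le\frac12$, and let $S\subseteq[n]\times[d]$ be partitioned
into blocks of at most $1/p$ cells. Let $M^*$ be zero outside $S$ and
constant on each block, with the value $0$ or $h$ chosen by independent
fair coins. Then every estimator satisfies
$\E\fro{\Mh-M^*}^2\ge h^2|S|/8$, where the expectation includes the
coins.
\end{lemma}

First let every cell be its own block, with $S=[n]\times[d]$ and
$h=\frac12\min\{1,\epsilon/\sqrt{nd}\}$. All the resulting matrices lie
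within distance $\epsilon$ of $0\in\NR(\rho)$. By the lemma, one of them
has $\E\fro{\Mh-M^*}^2\ge\frac1{32}\min\{nd,\epsilon^2\}$.

Next take $h=\frac12$ and $b=\lfloor1/p\rfloor\ge1/(2p)$. Divide the
first $\min\{n,\rho b\}$ rows into at most $\rho$ groups of at most $b$
rows. Let the blocks be the intersections of a group with a column. Rows
in the same group are equal, so all the resulting matrices lie in
$\NR(\rho)$. By the lemma, one of them has
$\E\fro{\Mh-M^*}^2\ge\frac1{64}\min\{nd,\rho d/p\}$.

The larger of these two bounds is at least
$\frac1{128}\min\{nd,\ \epsilon^2+\rho d/p\}$, which
proves~\eqref{eq:lower}.

\paragraph{Proof of Lemma~\ref{lem:blocks}:}
Fix a block $B$ and condition on the coins of the other blocks. Generate
the data with value $0$ on $B$. Changing each revealed entry of $B$ to
$1$, independently with probability $h$, produces data with value $h$ on
$B$. The two data sets differ with probability at most
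$|B|ph\le\frac12$. When they agree, the estimator (run with the same
internal randomness, if any) returns the same value $x$ at a given cell
of $B$. Its squared error there, averaged over the two cases, is
$\frac12x^2+\frac12(x-h)^2\ge h^2/4$. Each cell of $S$ thus contributes
at least $h^2/8$.\qed

\subsection{Proof of Proposition~\ref{prop:round}}\label{sec:proofround}

Again assume $n\le d$ by transposing, so that $e^H=(n+1)^{8d}$.

\medskip\noindent\underline{Case I: $d<n^3$}.
Suppose first that $Q\in\cube$ is bimonotone, and set $Q_{0v}=Q_{u0}=0$.
Define a kernel on $\mathbb{Z}^2$ by
\[
K(a,b):=\frac{a+1}{(a+b+1)(a+b+2)}\quad\text{if }a,b\ge0,
\qquad K(a,b):=0\quad\text{otherwise}.
\]
To each cell $(u,v)$ attach the two matrices $C^{uv},R^{uv}\in\cube$ with
entries
\[
C^{uv}_{ij}:=K(i-u,j-v)\qquad\text{and}\qquad R^{uv}_{ij}:=K(j-v,i-u).
\]
We verify below that $Q$ is recovered from its increments by the identity
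\begin{equation}\label{eq:identity}
Q=\sum_{u,v}(Q_{uv}-Q_{u-1,v})\,C^{uv}
+\sum_{u,v}(Q_{uv}-Q_{u,v-1})\,R^{uv}.
\end{equation}

The increments along any row or column are non-negative and sum to at
most one, so they can serve as probabilities. For each column $v$, draw
one matrix, equal to $C^{uv}$ with probability $Q_{uv}-Q_{u-1,v}$ for
$u\in[n]$, and to zero with the remaining probability. For each row $u$,
draw one matrix, equal to $R^{uv}$ with probability $Q_{uv}-Q_{u,v-1}$
for $v\in[d]$, and to zero with the remaining probability. Make these
$n+d$ draws independently, and let $\Qt$ be their sum.

Property (iii) holds by construction, and (i) is the
identity~\eqref{eq:identity}. For $a,b\ge0$, both $K(a,b)$ and $K(b,a)$
are at most $1/(a+b+1)$. The squared Frobenius norm of each draw is
therefore at most
\[
\sum_{a=0}^{n-1}\sum_{b=0}^\infty\frac1{(a+b+1)^2}
\le\sum_{a=0}^{n-1}\frac2{a+1}\le2(1+\log n)\le4\log(n+1).
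\]
Variances of independent draws add, so
$\E\fro{\Qt-Q}^2\le4(n+d)\log(n+1)\le H$. This is (ii).

For general $Q\in\PR(1)$, sort the rows and columns, round as above, and
undo the sorting. The outcome is determined by the two permutations and
the $n+d$ draws. It therefore lies in a set $\cA$ that does not depend on
$Q$, with
\[
|\cA|\le n!\,d!\,(n+1)^d(d+1)^n\le\big((n+1)(d+1)\big)^{2d}
\le(n+1)^{8d}.
\]

\medskip\noindent\underline{Case II: $d\ge n^3$}.
Here ordinary dithering suffices. Draw a single $U$ uniformly from
$[0,1)$, and set $\Qt_{ij}:=\lfloor nQ_{ij}+U\rfloor/n$. Then $\E\Qt=Q$
and $\fro{\Qt-Q}^2\le d/n\le H$. The entries of $\Qt$ lie in
$\{0,\frac1n,\dots,1\}$, so (iii) holds with one summand. Any two columns
of $Q$ are comparable entrywise, and the same is then true of $\Qt$.
Distinct columns of $\Qt$ thus have distinct sums, so there are at most
$n^2+1$ of them. Let $\cA$ be the set of matrices with entries in
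$\{0,\frac1n,\dots,1\}$ and at most $n^2+1$ distinct columns. Listing
$n^2+1$ columns and choosing one for each position gives
\[
|\cA|\le(n+1)^{n(n^2+1)}(n^2+1)^d\le(n+1)^{4d}.
\]

\paragraph{Proof of the identity~\eqref{eq:identity}:}
For all integers $a$ and $b$,
\begin{equation}\label{eq:flow}
\big[K(a,b)+K(b,a)\big]-\big[K(a-1,b)+K(b-1,a)\big]
=\mathbf{1}\{a=b=0\}.
\end{equation}
Indeed, all four terms vanish if $a<0$ or $b<0$. For $a,b\ge0$, both
brackets equal $1/(a+b+1)$, except that the second is zero at the origin.

Fix a cell $(i,j)$. Put $(a,b)=(i-u,j-v)$ in~\eqref{eq:flow}, multiply by
$Q_{uv}$, and sum over $(u,v)\in[n]\times[d]$. With
$C^{n+1,v}=R^{u,d+1}=0$, this gives
\[
Q_{ij}=\sum_{u,v}Q_{uv}\big(C^{uv}_{ij}-C^{u+1,v}_{ij}\big)
+\sum_{u,v}Q_{uv}\big(R^{uv}_{ij}-R^{u,v+1}_{ij}\big).
\]
Summation by parts, over $u$ in the first sum and over $v$ in the second,
yields~\eqref{eq:identity}.\qed

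\section{Discussion}\label{sec:discussion}

The oracle inequality for permutation rank reduces to a finite union
bound once the discretization is unbiased. Monotonicity enters only
through Proposition~\ref{prop:round}. The kernel construction of Case~I
is valid for every shape, and by itself gives the proposition with
$\log(N+1)$ in place of $\log(m+1)$. Case~II serves only to put the
smaller dimension in the logarithm. This lets us treat the weight
$N\log^{2.01}(d)/p$ exactly as stated, even when $d$ is much smaller than
$n$.

A factor of $\log(m+1)$ separates the two sides of~\eqref{eq:minimax}. It
enters our argument through both the variance of the rounding and the
size of $\cA$. We leave open whether the minimax risk itself contains a
logarithmic factor.

\begin{thebibliography}{SBGW17}
\setlength{\itemsep}{0pt}

\bibitem[Ass83]{Ass83}
P. Assouad. Deux remarques sur l'estimation.
{\em C. R. Acad. Sci. Paris S\'er. I Math.}, 296:1021--1024, 1983.

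\bibitem[Ben62]{Ben62}
G. Bennett. Probability inequalities for the sum of independent random
variables. {\em Journal of the American Statistical Association},
57:33--45, 1962.

\bibitem[Cha15]{Cha15}
S. Chatterjee. Matrix estimation by universal singular value
thresholding. {\em The Annals of Statistics}, 43(1):177--214, 2015.

\bibitem[GW07]{GW07}
F. Gao and J.~A. Wellner. Entropy estimate for high-dimensional monotonic
functions. {\em Journal of Multivariate Analysis}, 98(9):1751--1764,
2007.

\bibitem[HCB08]{HCB08}
C. Huang, G.~H.~L. Cheang, and A.~R. Barron. Risk of penalized least
squares, greedy selection and $\ell_1$-penalization for flexible function
libraries. Manuscript, Yale University, 2008.

\bibitem[HR16]{HR16}
J.-C. H\"utter and P. Rigollet. Optimal rates for total variation
denoising. In {\em Conference on Learning Theory}, 2016.
arXiv:1603.09388.

\bibitem[KB16]{KB16}
J.~M. Klusowski and A.~R. Barron. Risk bounds for high-dimensional ridge
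function combinations including neural networks. arXiv:1607.01434, 2016.

\bibitem[KR05]{KR05}
T. Klein and E. Rio. Concentration around the mean for maxima of
empirical processes. {\em The Annals of Probability}, 33(3):1060--1077,
2005.

\bibitem[LP10]{LP10}
D.~A. Levin and Y. Peres. P\'olya's theorem on random walks via P\'olya's
urn. {\em The American Mathematical Monthly}, 117(3):220--231, 2010.

\bibitem[MPW20]{MPW20}
C. Mao, A. Pananjady, and M.~J. Wainwright. Towards optimal estimation of
bivariate isotonic matrices with unknown permutations.
{\em The Annals of Statistics}, 48(6), 2020. arXiv:1806.09544.

\bibitem[Pis81]{Pis81}
G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey.
{\em S\'eminaire d'Analyse Fonctionnelle 1980--1981}, expos\'e~5,
\'Ecole Polytechnique, 1981.

\bibitem[PS22]{PS22}
A. Pananjady and R.~J. Samworth. Isotonic regression with unknown
permutations: Statistics, computation, and adaptation.
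{\em The Annals of Statistics}, 50(1), 2022. arXiv:2009.02609.

\bibitem[SBGW17]{SBGW17}
N.~B. Shah, S. Balakrishnan, A. Guntuboyina, and M.~J. Wainwright.
Stochastically transitive models for pairwise comparisons: Statistical
and computational issues. {\em IEEE Transactions on Information Theory},
63(2), 2017. arXiv:1510.05610.

\bibitem[SBW19]{SBW19}
N.~B. Shah, S. Balakrishnan, and M.~J. Wainwright. Low permutation-rank
matrices: Structural properties and noisy completion.
{\em Journal of Machine Learning Research}, 20(101):1--43, 2019.
arXiv:1709.00127, September 2017.

\end{thebibliography}

\end{document}
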